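# Habituation without fuel: a fourth-power law for weak repeated stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of habituation usually rely on a fuel to drive a slow memory. We study what can be done without one, in finite Markov networks that obey detailed balance at every stimulus level and whose energies and barriers the stimulus lowers by at most $h\,k_BT$. For small $h$, a regular train of $n$ pulses moves any such network away from its resting equilibrium by a Rényi-2 divergence of at most $\kappa nh^4(1+O(h))+O(h)$. The constant $\kappa\approx1/219.7$ is optimal, and the error terms do not depend on the network. Halving a response of order $h$ therefore takes at least of order $h^{-4}$ pulses, although the energy balance would allow $h^{-2}$. A network with one receptor attains this order. The gap reflects an efficiency limit valid for every $h$: the free energy found at an exponentially distributed test time is at most $\tanh^2(h/8)$ times the mean work of the stimulus, plus $h^2/8$. This factor is also optimal, and the same argument gives a sharp quantitative no-pumping theorem. Finally, given auxiliary states and sufficiently slow storage, a fuel-free network with one receptor can imitate any fuel-driven storage kinetics under any finite set of non-constant periodic stimuli.

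## Introduction

Habituation is the reversible decline of the response to a repeated stimulus. Its hallmarks were first catalogued in animals [1] and are now reproduced by small biochemical and dynamical models [2, 3]. Nicoletti, Bruzzone, Suweis, Dal Maschio and Busiello [4] brought the phenomenon into stochastic thermodynamics. In their model, a driven storage population inhibits a receptor, and the habituation that gains most information lies close to an optimal trade-off with dissipation. They list nonequilibrium operation among the apparent requirements for such processing. A single model, however, cannot tell which features of habituation need a fuel, or what the fuel buys.

Earlier results point in both directions. Networks with detailed balance can adapt by using the energy of the signal [5–7]. In equilibrium, however, no downstream network senses a weak signal better than the receptors themselves [8]. Repeated stimuli escape this limit, because an oscillating input can drive a ratchet [9, 10]. Raz, Subaşı and Jarzynski [11] showed that periodic driving can mimic any nonequilibrium steady state if each rate is given its own protocol. Conversely, no-pumping theorems forbid any net current when all barriers stay fixed [12–14]. A sensor lies between these cases: it has one input, it does not choose the protocol, and its barriers move by a bounded amount.

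Here, we find limits that hold for all networks in this intermediate class. Fourth-order effects arise naturally when a fixed ratchet is expanded in its driving amplitude, but such an expansion says nothing about networks whose size and timescales are tuned to that amplitude. Our bounds are uniform over all networks, and they identify the optimal constants. They show that repetition can replace fuel, and that for weak stimuli the price is far higher than the second law suggests.

## Results

### Sensing without fuel

We measure energies in units of $k_BT$. A *fuel-free network* consists of a finite set of states, a positive probability distribution $\pi$, and symmetric conductances $c(x,y)\ge0$. At stimulus level $\ell$, its rates are

$$
\Gamma_{x\to y}(\ell)=\frac{c(x,y)\,e^{\ell b(x,y)}}{\pi(x)\,e^{\ell a(x)}},\qquad a(x)\in[0,1],\quad b(x,y)=b(y,x)\in[0,1]. \tag{1}
$$

The stimulus thus lowers each state and each barrier by a fraction of $\ell$, and detailed balance holds at every fixed $\ell$. We write $L_\ell$ for the generator acting on observables. The size, topology and resting rates of the network are arbitrary.

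The main example is a *receptor network*. Each state is passive ($r=0$) or active ($r=1$), with $a=r$ and $b(x,y)=\max\{r(x),r(y)\}$. The stimulus then multiplies all activation rates by $e^\ell$ and changes nothing else. This is mass-action binding to one site, with $e^\ell$ the fold change in ligand concentration.

A stimulus is a piecewise constant function $H(t)\in[0,h]$, and its intervals of constancy are its *steps*. A *regular train* starts at time zero and alternates pulses of level $h$ and duration $T_s$ with pauses of level $0$ and duration $\Delta T$. The network starts from $p_0=\pi$. Throughout, $C$ denotes an absolute constant that may change from line to line.

### Memory from repeated stimuli

We quantify the trace left by the stimulus with the Rényi-2 divergence

$$
\mathcal M(t)=\ln\sum_x\frac{p_t(x)^2}{\pi(x)}=\ln\left[1+\max_U\frac{\big(\langle U\rangle_{p_t}-\langle U\rangle_\pi\big)^2}{\operatorname{Var}_\pi U}\right]. \tag{2}
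$$

It controls the change in every readout $U$, and it bounds the stored free energy $D(p_t\|\pi)$, where $D$ is the Kullback–Leibler divergence. Let

$$
\kappa=\max_{y>0}\frac{\tanh^2y}{128\,y}\approx\frac1{219.7}. \tag{3}
$$

The maximum is attained at the root $y_*\approx1.089$ of $\sinh 2y=4y$.

**Theorem 1 (fourth-power law).** *There are absolute constants $C,h_0>0$ such that the following hold for $0<h\le h_0$ and $n\ge1$.*

*(a) Suppose the stimulus on $[0,T]$ has at most $2n$ steps, with arbitrary durations and arbitrary levels in $[0,h]$. Let $\tau$ be the longest duration among the last three steps, or among all steps if there are fewer. Then every fuel-free network satisfies*

$$
\mathcal M(T)\le\kappa nh^4(1+Ch)+Ch+Ch^2\ln(T/\tau). \tag{4}
$$

*For a regular train, the last term can be omitted.*

*(b) There is a receptor network for which, after $n$ periods of the regular train with $T_s=\Delta T=1$,*

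$$
\mathcal M\ge\kappa nh^4(1-Ch)-\ln(Cn). \tag{5}
$$

Taking first $n\to\infty$ and then $h\to0$, the largest memory gained per pulse is therefore $(\kappa+o(1))h^4$. At leading order, a 10% change in concentration must be repeated about $2.7$ million times per unit of $\mathcal M$. A single weak pulse leaves $\mathcal M=O(h)$, however long it lasts.

This limit does not follow from the energy balance. A bare two-state receptor can absorb work $h\tanh(h/4)\approx h^2/4$ from each pulse, so the energy needed for a memory of order one is available after $O(h^{-2})$ pulses.

The limit also disappears once a fuel is present. Let a fast receptor have activation rate $e^{\ell-h/2}$ times its deactivation rate. Let it push a long, fast counter up when active and down when passive. The counter drifts down at rest and up during a pulse, so one pulse carries it to states that are exponentially rare at rest.

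In mathematical terms, we prove part (a) by bounding the $L^2(\pi)$ norm of a product of reversible semigroups with nearby equilibria. Such products were studied by Saloff-Coste and Zúñiga [15], and small modulations are known to change their long-time behavior drastically [15, 16]. Comparing norms at each switch allows a growth exponent of order $h$ per step. Theorem 1 shows that the true order is $h^4$.

### The number of stimuli needed to habituate

Consider a regular train and a readout $U$ with values in $[0,1]$. If pulse $n$ begins at time $t_n$, its *evoked response* is

$$
R_n=\big\langle(e^{T_sL_h}-e^{T_sL_0})U\big\rangle_{p_{t_n}}. \tag{6}
$$

This is the mean readout at the end of the pulse, minus the value it would have had if that pulse had been omitted. In linear response $R_n$ does not depend on $n$, so a decline of $R_n$ is a true loss of sensitivity.

**Theorem 2 (time to habituate).**

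*(a) For every $g>0$ there is $c_g>0$ such that, for all $h$ small enough in terms of $g$, any fuel-free network under a regular train with $R_1\ge gh$ and $R_n\le R_1/2$ has $n\ge c_gh^{-4}$.*

*(b) For every $\xi>0$ there is $C_\xi$ such that, for all $h$ small enough in terms of $\xi$, some receptor network with $U=r$ and $T_s=\Delta T=1$ satisfies*

$$
R_1\ge h/5,\qquad |R_n|\le\xi R_1\quad\text{for all }n\ge C_\xi h^{-4}.
$$

*Its response recovers to $R_1$ in the limit of a long rest.*

The network in part (b) is a ladder of alternating passive and active states. The pulses ratchet it uphill into a silent state that is rare at equilibrium.

### The efficiency of information storage

The missing factor $h^2$ has a thermodynamic explanation, which holds at any stimulus strength. The work supplied by the stimulus is $W(t)=\int_0^tH\,d\langle a\rangle$. For a receptor, it is the excess chemical potential of the ligand integrated against the net binding flux.

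Suppose the network is tested at an independent, exponentially distributed time with any mean. Let $\bar p$ be the distribution of its state at that time, and $\bar W$ the mean work supplied until then.

**Theorem 3 (maximal efficiency).**

*(a) For every $h>0$, every stimulus with levels in $[0,h]$ and every fuel-free network,*

$$
D(\bar p\|\pi)\le\tanh^2(h/8)\,\bar W+h^2/8. \tag{7}
$$

*For each $h$, there are fuel-free networks, regular trains and mean test times along which $\bar W\to\infty$ and $D(\bar p\|\pi)/\bar W\to\tanh^2(h/8)$.*

*(b) Consider a finite connected stochastic pump with rates $\exp[G_x(t)-B_{xy}(t)-F_{xy}/2]$. The wells $G_x$ and symmetric barriers $B_{xy}$ are bounded, piecewise continuous and periodic, and the antisymmetric loads $F_{xy}$ are constant. Suppose each barrier varies within an interval of length $\Delta B$. In the periodic state, the work per cycle done against the loads and the work done by the driving satisfy*

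$$
W_{\rm out}\le\tanh^2(\Delta B/4)\,W_{\rm in}. \tag{8}
$$

*The factor is optimal for every $\Delta B$.*

Part (b) does not restrict the amplitude of the well modulation. At $\Delta B=0$ it gives the energetic form of the no-pumping theorem, and its proof builds on the time-integrated potentials used in [14]. The factor has the form of the Kedem–Caplan efficiency of a linear converter with degree of coupling $\tanh(\Delta B/2)$ [17]. Here it holds arbitrarily far from equilibrium.

### Repetition as a substitute for fuel

We finally ask which behaviors are accessible when many repetitions are available. Consider a sensor with states $(r,s)$, where $s$ ranges over a finite storage set. The receptor activates at rate $\gamma_s^+e^\ell$ and deactivates at rate $\gamma_s^-$, with $\gamma_s^\pm>0$. The storage jumps from $s$ to $s'$ at rate $\zeta q_r(s,s')\ge0$. These rates may violate detailed balance arbitrarily.

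Under a periodic stimulus $H$, let $\nu_t^H(r|s)$ be the periodic law of the receptor at fixed $s$, and $\bar\nu^H$ its time average. As $\zeta\to0$, the storage evolves on the timescale $1/\zeta$ with rates

$$
Q^H(s,s')=\sum_r\bar\nu^H(r|s)\,q_r(s,s'). \tag{9}
$$

The model of [4] has this form once its fast readout is averaged out and its two receptor pathways are merged, with $e^\ell$ the fold change of the total activation rate.

**Theorem 4 (emulation).** *Fix such a sensor, a positive distribution on its storage set, finitely many non-constant periodic stimuli, and $\xi>0$. Adding finitely many auxiliary states gives fuel-free receptor networks, indexed by $\zeta$, with the following properties as $\zeta\to0$.*

1. *The equilibrium storage distribution tends to the prescribed one.*
2. *Under each stimulus, the probability of the auxiliary states vanishes and the receptor has conditional law $\nu_t^H$.*
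3. *Under each stimulus, the storage follows a master equation on the timescale $1/\zeta$ whose rates are within $\xi$ of $Q^H$.*

Over any fixed finite succession of these stimuli, the joint law of receptor, storage and stimulus level is thus reproduced to any accuracy. This includes the decline and recovery of activity, and any gain in mutual information between receptor and stimulus level. In particular, it applies to the receptor and storage of [4] when the fluctuating signal and background used there are each replaced by a non-constant periodic waveform. Unlike in [11], the protocols are given in advance and act only on the activation of one receptor.

## Discussion

These results clarify the role of fuel in habituation. Under periodic stimulation, it is not needed to produce any particular slow storage dynamics. What it provides is the ability to learn from few weak stimuli. Without fuel, a pulse offering work of order $h^2$ is converted with an efficiency of order $h^2$, and no choice of architecture avoids this loss. For a finite Markov sensor with a single mass-action input, a memory exceeding Eq. (4) therefore certifies broken detailed balance, without any knowledge of the hidden states.

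The bounded coupling in Eq. (1) is essential. For a system with $J$ binding sites, the bounds apply with $h$ replaced by $Jh$. They do not apply to a stimulus that is consumed, since it then acts as a fuel. The constant $\kappa$ is optimal for the Rényi-2 divergence, and we have not determined its Kullback–Leibler counterpart. We also leave open whether the logarithm in Eq. (4) is needed for irregular stimuli, and how the limits tighten when the number of states is capped.

## Methods

**Quadratic forms.** Multiplying the numerator and denominator of Eq. (1) by $e^{-\ell/2}$, set $w_\ell=\pi e^{\ell(a-1/2)}$ and $c_\ell=c\,e^{\ell(b-1/2)}$. Define

$$
N_\ell(u,\varphi)=\sum_xw_\ell(x)u(x)\varphi(x),\qquad E_\ell(u,\varphi)=\sum_{\{x,y\}}c_\ell(x,y)[u(x)-u(y)][\varphi(x)-\varphi(y)],
$$

and write $N_\ell(u)=N_\ell(u,u)$ and $E_\ell(u)=E_\ell(u,u)$. Since $E_\ell(u,\varphi)=-N_\ell(L_\ell u,\varphi)$, the operator $-L_\ell$ is self-adjoint and nonnegative for $N_\ell$.

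Put $N=N_{h/2}$, $E=E_{h/2}$ and $\varepsilon=e^{h/4}-1$. The weights at levels $h/2$ and $\ell\in[0,h]$ differ by a factor of at most $e^{h/4}$. Hence

$$
|(N-N_\ell)(u,\varphi)|\le\varepsilon\sqrt{N_\ell(u)N_\ell(\varphi)},\qquad |(E-E_\ell)(u,\varphi)|\le\varepsilon\sqrt{E_\ell(u)E_\ell(\varphi)}. \tag{10}
$$

With $\vartheta=\coth y_*$, we also have

$$
y\,(2\coth y-\vartheta)\ge y_*\vartheta\qquad\text{for all }y>0. \tag{11}
$$

Indeed, the left side is convex, lies below $y\coth^2y/\vartheta$, and touches that function at its minimizer $y_*$. It is therefore also minimal at $y_*$.

**The estimate for one step.** We follow the quantity $V=N(u)+\Theta E(u)$ along the backward evolution. Letting $\Theta$ grow with time is the classical device for parabolic smoothing. Here $\Theta$ will also shrink at each switch.

*Lemma 1. Let $h$ be small, $t,\Theta>0$ and $u'=e^{tL_\ell}u$. Set*

$$
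\Theta'=(1-\mu)\Theta+\frac{2t}{1+\varepsilon},\qquad\mu=\frac{2\varepsilon^2}{(\vartheta-2\varepsilon)(1-\varepsilon)}.
$$

*Then $V'=N(u')+\Theta'E(u')$ satisfies*

$$
V'\le\left[1+\frac{\varepsilon^2}{(1-\varepsilon)y_*\vartheta}\,\frac t\Theta\right]V. \tag{12}
$$

*Proof.* Let $s=u+u'$ and $d=u-u'$. Spectral decomposition gives

$$
N_\ell(s,d)=N_\ell(u)-N_\ell(u')\ge2tE_\ell(u'),\qquad N_\ell(s)\le4N_\ell(u). \tag{13}
$$

Together with Eq. (10), this yields

$$
N(u')-N(u)=-N(s,d)\le-2tE_\ell(u')+2\varepsilon\sqrt{N_\ell(u)N_\ell(d)}. \tag{14}
$$

For the second form, write $s=2u'+d$ in the error term and apply Young's inequality:

$$
\begin{aligned}
E(u')-E(u)&\le-E_\ell(s,d)+\varepsilon E_\ell(d)+2\varepsilon\sqrt{E_\ell(u')E_\ell(d)}\\
&\le-\Big[E_\ell(s,d)-\frac\vartheta2E_\ell(d)\Big]+\frac{2\varepsilon^2}{\vartheta-2\varepsilon}E_\ell(u').
\end{aligned} \tag{15}
$$

On an eigenspace of $-L_\ell$ with eigenvalue $2y/t>0$, we have $s=d\coth y$. On the kernel, $d=0$. By Eq. (11), the bracket in Eq. (15) is therefore at least $(y_*\vartheta/t)N_\ell(d)$. Finally, Eq. (10) gives

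$$
(\Theta'-\Theta)E(u')\le2tE_\ell(u')-\frac{2\varepsilon^2\Theta}{\vartheta-2\varepsilon}E_\ell(u'). \tag{16}
$$

Add Eq. (14), $\Theta$ times Eq. (15), and Eq. (16). All terms in $E_\ell(u')$ cancel, leaving

$$
V'-V\le2\varepsilon\sqrt{N_\ell(u)N_\ell(d)}-\frac{y_*\vartheta\Theta}{t}N_\ell(d)\le\frac{\varepsilon^2t}{y_*\vartheta\Theta}N_\ell(u).
$$

Since $N_\ell(u)\le V/(1-\varepsilon)$, the lemma follows. ∎

**Proof of Theorem 1(a).** Let $PU(x)=\mathbb E[U(X_T)\mid X_0=x]$. It is obtained by applying the step semigroups to $U$, starting from the last step. Apply them up to and including the step of duration $\tau$. This involves at most three steps, each contracting its own norm. By Eqs. (10) and (13), the result satisfies $V\le(1+C\varepsilon)N(U)$ with $\Theta=\tau$.

Continue through the remaining steps with Lemma 1, cutting each step into pieces. A piece has length $\varepsilon\Theta$, with the current value of $\Theta$, unless the step ends sooner. Let $z_j\le\varepsilon$ be the value of $t/\Theta$ on piece $j$. Then

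$$
\ln(\Theta'/\Theta)\ge2(1-C\varepsilon)z_j-(1+C\varepsilon)\frac{2\varepsilon^2}{\vartheta}.
$$

When $z_j=\varepsilon$, the last term can be absorbed into the first. Such pieces increase $\Theta$, so the cutting terminates. At most $2n$ pieces have $z_j<\varepsilon$. Since $\Theta\le2T$ throughout, summing over pieces gives

$$
\sum_jz_j\le(1+C\varepsilon)\left[\frac12\ln\frac{2T}\tau+\frac{2n\varepsilon^2}\vartheta\right].
$$

Now multiply the estimates (12), and compare $N$ with $N_0=\|\cdot\|^2_{L^2(\pi)}$ at both ends. We obtain

$$
\ln\|P\|^2_{L^2(\pi)}\le(1+C\varepsilon)\frac{2n\varepsilon^4}{y_*\vartheta^2}+C\varepsilon+C\varepsilon^2\ln\frac{T}{\tau}.
$$

Because $p_T/\pi=P^*1$, the left side bounds $\mathcal M(T)$. Also, $2(h/4)^4/(y_*\vartheta^2)=\kappa h^4$. This proves Eq. (4).

For a regular train, $T/\tau\le2n$. The logarithm is then absorbed into the other terms, since $h^2\ln(2n)\le2nh^5+3h^2\ln(1/h)$. ∎

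**Ratchet ladders.** All our constructions use a discrete ratchet of a standard type [9, 10]. It has sites $m=0,\dots,K$ and parameters $k,\delta>0$ and $\alpha\in(0,\frac12]$. With $\sigma=(-1)^m(\ell-h/2)$, its rates are

$$
\Gamma_{m\to m+1}=k\,e^{-\delta/2+(\alpha+1/2)\sigma},\qquad\Gamma_{m\to m-1}=k\,e^{\delta/2+(\alpha-1/2)\sigma}. \tag{17}
$$

Jumps beyond the ends are suppressed. This is a fuel-free network with $a(m)=\frac12-(-1)^m\alpha$ and $\pi(m)\propto e^{-\delta m+(-1)^m\alpha h/2}$. The coefficient $b(m,m+1)$ is $1$ for even $m$ and $0$ for odd $m$.

*Drift.* Fix a periodic stimulus. Let $g_i(t)$ be the sum of the up and down rates at a site of parity $i$, and $d_i(t)$ their difference. There are a constant $v$ and periodic functions $\psi_0,\psi_1$ such that

$$
\dot\psi_i+g_i(\psi_{1-i}-\psi_i)+d_i=v. \tag{18}
$$

To construct them, set

$$
(\psi_1-\psi_0)(t)=\int_t^\infty e^{-\int_t^{t'}(g_0+g_1)}\,(d_1-d_0)(t')\,dt',
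$$

and integrate the equation for $\psi_0$ from $\psi_0(0)=0$, choosing $v$ to make it periodic. Since $|d_i|\le g_i$, we have $|\psi_1-\psi_0|\le1$. Averaging Eq. (18) shows that $v$ is the mean of $d_i$ under the periodic law of the two-state chain with flip rates $g_i$.

The corrected position $Y_t=X_t+\psi_{X_t\bmod2}(t)$ has drift exactly $v$ at interior sites. Downward jumps never increase $Y$, so its drift at the bottom is at least $v$.

*Slow ladders.* As $k\to0$, the periodic parity law tends to the stationary law of the time-averaged rates. Writing $k\bar\Gamma_i^\pm$ for the averaged up and down rates, we get

$$
\frac vk\to\frac{2(\bar\Gamma_0^+\bar\Gamma_1^+-\bar\Gamma_0^-\bar\Gamma_1^-)}{\bar\Gamma_0^++\bar\Gamma_1^++\bar\Gamma_0^-+\bar\Gamma_1^-}. \tag{19}
$$

*Weak pulses.* Take instead $\alpha=\frac12$, $k=y_*/2$, $\delta=O(h^2)$ and $T_s=\Delta T=1$. Then $\sigma=\pm h/2$, the local drift is $k(\sigma+h^2/8-\delta)+O(h^3)$, and $\psi_i=O(h)$. In the parity chain, $\langle\sigma\rangle$ changes sign at each switch and otherwise obeys

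$$
\frac{d\langle\sigma\rangle}{dt}=-4k\left(\langle\sigma\rangle+\frac{h^2}8\right)+O(h^3).
$$

The periodic solution has time average $-(h^2/8)(1-\tanh y_*/y_*)+O(h^3)$. Hence

$$
v=k(\delta_*-\delta)+O(h^3),\qquad\delta_*=\frac{h^2\tanh y_*}{8y_*},\qquad k\delta_*^2=\kappa h^4. \tag{20}
$$

**Realization by receptor networks.** For $\alpha=\frac12$, odd sites are active and even sites are passive. The only edges that are not of receptor type join an active $x$ to a passive $y$ with $b=0$.

Subdivide each such edge with a passive state $z$ of weight $\omega^2$, setting $c(x,z)=1/\omega$ and $c(z,y)=c(x,y)$. Give the new edges the receptor values of $b$, and normalize weights and conductances by a common factor. A visit to $z$ lasts a mean time $O(\omega^3)$ and ends at $y$ with probability $\omega c(x,y)e^{-\ell}(1+O(\omega))$. Visits from $x$ occur at rate $1/(\omega\pi(x))$, and visits from $y$ at rate $c(x,y)/\pi(y)$.

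As $\omega\to0$, the time spent in $z$ vanishes and the effective rates between $x$ and $y$ tend to the original ones. This is the usual elimination of a short-lived state [18]. Transition probabilities over fixed times converge, and so do absorption probabilities. For a connected network under a periodic stimulus, the limiting one-period matrix is strictly positive, so the laws converge uniformly in time. It therefore suffices to construct our examples from ladders with $\alpha=\frac12$.

**Proof of Theorem 1(b).** Use the ladder of Eq. (20) with $\delta=\delta_*$ and $K=\lceil4n/\delta\rceil$. Then $v=O(h^3)$ and $\pi(m)\le C\delta e^{-\delta m}$.

At interior sites, $Y$ jumps by $\pm1+O(h)$ at total rate $2k+O(h)$. The drift of $Z=e^{\delta Y/2}$ is therefore

$$
\left[\frac{\delta v}2+\frac{k\delta^2}4(1+O(h))\right]Z\ge\beta Z,\qquad\beta=\frac{\kappa h^4}{4}(1-Ch).
$$

At the bottom, suppressing the downward jump only increases this drift. At the top, suppressing the upward jump lowers it by at most $Ce^{\delta K/2}$.

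The maximum of $p_t/(\pi e^{\ell a})$ does not increase during a step, so $p_t\le e^{nh}\pi$ for $t\le2n$. The mean loss at the top is thus at most $Ce^{nh-\delta K/2}\le Ce^{-n}$. It follows that

$$
\frac{d\langle Z\rangle}{dt}\ge\beta\langle Z\rangle-Ce^{-n}.
$$

Since $\langle Z\rangle_0\ge\frac12$, we get $\langle Z\rangle_{2n}\ge\frac14e^{2n\beta}$ for all $n$ above an absolute constant. By Cauchy–Schwarz,

$$
\langle Z\rangle_{2n}^2\le Ce^{\mathcal M(2n)}\sum_m\pi(m)e^{\delta m}\le Cn\,e^{\mathcal M(2n)}.
$$

This gives Eq. (5). For the remaining values of $n$, it holds trivially once $C$ is large enough. ∎

**Proof of Theorem 2(a).** We first show that

$$
\|e^{tL_h}-e^{tL_0}\|_{L^2(\pi)}\le Ch\qquad\text{for all }t>0. \tag{21}
$$

Extend the forms sesquilinearly, and take $z\ne0$ with $|\arg z|\le3\pi/4$. The function $u_\ell=(z-L_\ell)^{-1}u$ satisfies

$$
zN_\ell(u_\ell,\varphi)+E_\ell(u_\ell,\varphi)=N_\ell(u,\varphi)\qquad\text{for all }\varphi.
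$$

In this sector, $|z|N(\varphi)+E(\varphi)\le C|zN_\ell(\varphi)+E_\ell(\varphi)|$. Testing with $\varphi=u_0$ gives $|z|N(u_0)+E(u_0)\le CN(u)/|z|$. The difference $d=u_h-u_0$ satisfies

$$
zN_h(d,\varphi)+E_h(d,\varphi)=(N_h-N_0)(u-zu_0,\varphi)-(E_h-E_0)(u_0,\varphi).
$$

Testing with $\varphi=d$ and using Eq. (10) gives $N(d)\le Ch^2N(u)/|z|^2$. The resolvents thus differ by at most $Ch/|z|$. Integrating against $e^{tz}$ along the rays $\arg z=\pm3\pi/4$, joined by the arc $|z|=1/t$, proves Eq. (21).

By Cauchy–Schwarz, $|R_n-R_1|\le Ch\,(e^{\mathcal M(t_n)}-1)^{1/2}$. The hypotheses therefore force $\mathcal M(t_n)\ge\ln(1+g^2/C)$. Theorem 1(a) for regular trains completes the proof. ∎

**Proof of Theorem 2(b).** We may assume that $\xi$ is small. Use the ladder of Eq. (20) with $\delta=\delta_*/2$, so that $v=k\delta(1+O(h))$. Choose $K$ even with $\xi^2/2\le e^{-\delta K}\le\xi^2$, and lower the rate $K\to K-1$ to $\rho=\xi k\delta$. This only changes the equilibrium weight of the passive site $K$. For small $h$, we have $\pi(K)\le2\xi$ and $\pi(m)\le2\delta$ for $m<K$.

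At site $K$, redefine $Y$ as the constant $K+\max_{i,t}\psi_i(t)$. Its drift is then at least $v$ below $K$, and at least $-2\rho$ at $K$. For the chain started at site $0$,

$$
v\int_0^t\Pr(X_{t'}\ne K)\,dt'\le K+1+2\rho t.
$$

Hence $\Pr(X_{t_*}\ne K)\le4\xi$ at some time $t_*\le(K+1)/(\xi v)\le C_\xi h^{-4}$.

Birth–death chains preserve stochastic order. The same bound therefore holds a time $t_*$ after the start of any period, whatever the state at that start. The chance of leaving $K$ within one period is at most $2\rho\le\xi$. Starting from $\pi$, we conclude that $\Pr(X_t\ne K)\le5\xi$ for all $t\ge t_*$.

Let $R(m)=(e^{L_h}-e^{L_0})r(m)$. The rates of the two generators differ by $O(h)$ and agree at $K$. Duhamel's formula gives $|R(m)|\le Ch$ and $|R(K)|\le Ch\rho$. Thus $|R_n|\le C\xi h$ whenever $t_n\ge t_*$.

From a site at distance at least $\ln(1/h)$ from both ends, an end is reached in unit time with probability $o(h)$. For such sites, solving the parity chain gives $R(m)=\frac h4(1-e^{-4k})+o(h)$. The remaining sites have total weight at most $2\xi+o(1)$. Since $(1-e^{-2y_*})/4>0.22$, we obtain $R_1>h/5$. Rescaling $\xi$ proves the stated bounds. Recovery follows because a connected network returns to $\pi$ at rest. ∎

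**An inequality for one edge.**

*Lemma 2. Let $x(t),y(t)>0$ and $c_-\le c(t)\le c_-e^{B}$, with $c_->0$. For any finite measure on times for which the integrals exist,*

$$
\left(\int c\,(x-y)\right)\ln\frac{\int y}{\int x}\le\sinh^2(B/4)\int c\,(x-y)\ln\frac xy. \tag{22}
$$

*Proof.* Let $A=\ln(x/y)$, and let $\Lambda(x,y)=(x-y)/A$ be the logarithmic mean, with $\Lambda(x,x)=x$. The left side of Eq. (22) equals

$$
-\frac{\big(\int c\Lambda A\big)\big(\int\Lambda A\big)}{\Lambda\big(\int x,\int y\big)},
$$

and we may assume that it is positive. The logarithmic mean is concave and homogeneous, so $\Lambda(\int x,\int y)\ge\int\Lambda$. With $\mathbb E$ the average weighted by $\Lambda$, it suffices to prove

$$
-\mathbb E[cA]\,\mathbb E[A]\le\sinh^2(B/4)\,\mathbb E[cA^2].
$$

For vectors $e_1,e_2$ in a real Hilbert space, the form $\varphi\mapsto\langle e_1,\varphi\rangle\langle e_2,\varphi\rangle$ is bounded below by $\frac12(\langle e_1,e_2\rangle-\|e_1\|\|e_2\|)\|\varphi\|^2$. Take $e_1=c^{1/2}$, $e_2=c^{-1/2}$ and $\varphi=c^{1/2}A$. Then $\langle e_1,e_2\rangle=1$, and Kantorovich's inequality gives $\mathbb E[c]\,\mathbb E[1/c]\le\cosh^2(B/2)$. The claim follows from $\frac12(\cosh(B/2)-1)=\sinh^2(B/4)$. ∎

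**Proof of Eq. (7).** Put $f_t=p_t/w_{H(t)}$. The current from $x$ to $y$ is $c_{H(t)}(x,y)[f_t(x)-f_t(y)]$, and the entropy production rate is

$$
\dot\Sigma=\sum_{\{x,y\}}c_{H(t)}(x,y)[f_t(x)-f_t(y)]\ln\frac{f_t(x)}{f_t(y)}.
$$

Since $\ln(p_t/\pi)=\ln f_t+H(t)(a-\frac12)$, differentiation gives $D(p_t\|\pi)=W(t)-\Sigma(t)$.

Let the test time have rate $\lambda$. Define $\Psi=\int_0^\infty\lambda e^{-\lambda t}f_t\,dt$ and $\bar\Sigma=\int_0^\infty e^{-\lambda t}\dot\Sigma\,dt$. Integration by parts gives $\bar p-\pi=\int_0^\infty e^{-\lambda t}\dot p_t\,dt$. Each conductance $c_{H(t)}(x,y)$ varies by a factor of at most $e^{h/2}$. Summing Lemma 2 over the edges, with $B=h/2$, yields

$$
\sum_x[\bar p(x)-\pi(x)]\ln\Psi(x)\le\sinh^2(h/8)\,\bar\Sigma.
$$

The ratio $\bar p/(\pi\Psi)$ is an average of $e^{H(a-1/2)}$, so its logarithm lies in $[-h/2,h/2]$. Therefore

$$
D(\bar p\|\pi)+D(\pi\|\bar p)\le\sinh^2(h/8)\,\bar\Sigma+\frac h2\|\bar p-\pi\|_1.
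$$

Pinsker's inequality, $D(\pi\|\bar p)\ge\frac12\|\bar p-\pi\|_1^2$, reduces this to $D(\bar p\|\pi)\le\sinh^2(h/8)\bar\Sigma+h^2/8$. By convexity of $D$, we have $\bar\Sigma\le\bar W-D(\bar p\|\pi)$. Rearranging proves Eq. (7). ∎

**Proof of Eq. (8).** Put $f_x=p_xe^{G_x}$, and let $\Psi_x$ be its integral over a period. On each edge, apply Lemma 2 to $f_xe^{-F_{xy}/2}$ and $f_ye^{F_{xy}/2}$, with $c=e^{-B_{xy}}$. If $J_{xy}$ is the integrated current and $\Sigma$ the entropy produced per cycle, summation gives

$$
\sum_{\{x,y\}}J_{xy}\,(F_{xy}+\ln\Psi_y-\ln\Psi_x)\le\sinh^2(\Delta B/4)\,\Sigma.
$$

In the periodic state $J$ has zero divergence, so the left side equals $W_{\rm out}$. Substituting $\Sigma=W_{\rm in}-W_{\rm out}$ proves Eq. (8). ∎

**Optimality in Theorem 3.** Fix $h$. Take the ladder (17) with $T_s=\Delta T=1$ and $\delta=\alpha h\chi$, where $\chi=\tanh(h/8)$.

Up to a bounded term, $W=\int(H-h/2)\,d\langle a\rangle$, and each jump contributes $2\alpha\sigma$ to this integral. Let $\mathcal P$ be the resulting mean power under the periodic parity law. As $k\to0$, the two signs of $\sigma$ become equally likely. Expanding the limits in $\alpha$ gives

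$$
\begin{aligned}
v/k&\to\alpha h\,[\sinh(h/4)-\chi\cosh(h/4)]+O(\alpha^2),\\
\mathcal P/k&\to\alpha^2h^2\,[\cosh(h/4)-\chi\sinh(h/4)]+O(\alpha^3).
\end{aligned}
$$

Thus $v>0$ for small $\alpha$ and then small $k$, and $\delta v/\mathcal P$ can be made arbitrarily close to $\chi\tanh(h/4-h/8)=\chi^2$. Wrapping the ladder into a ring of four sites, with load $\delta$ per edge, proves optimality in part (b) with $\Delta B=h/2$.

For part (a), first let $K=\infty$. The drift of $Y$ is at least $v$, and its martingale part has variance $O(t)$. Hence $\langle X_t\rangle\ge vt-O(1)$ and $\Pr(X_t=0)\to0$. The parity law consequently approaches the periodic one, and $W(t)=\mathcal Pt+o(t)$.

Let $\bar X\ge v/\lambda-O(1)$ be the mean of $\bar p$. A distribution on the nonnegative integers with this mean has entropy at most $1+\ln(1+\bar X)$. Therefore

$$
D(\bar p\|\pi)\ge\delta\bar X-\ln(1+\bar X)-O(1).
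$$

The same inequality holds for finite ladders, uniformly in $K$, and their $\bar X$ and $\bar W$ converge as $K\to\infty$ at fixed $\lambda$. Letting $K\to\infty$ and then $\lambda\to0$ gives $\bar W\to\infty$ and a limiting ratio of at least $\delta v/\mathcal P$. ∎

**Proof of Theorem 4.** Give the states $(r,s)$ weights $\pi$ equal to the prescribed storage distribution times the resting receptor equilibrium. We replace each driven transition $x=(r,s)\to y=(r,s')$, of rate $\zeta q>0$, by a fuel-free passage.

Each given stimulus is non-constant, so its period averages satisfy $\overline{e^{H}}\;\overline{e^{-H}}>1$. Choose $\delta>0$ such that all these products exceed $e^{2\delta}$. By Eq. (19), a ladder with $\alpha=\frac12$ and sufficiently small $k$ has $v>0$ under every one of the stimuli.

Take a copy of this ladder on the sites $r,\dots,r+2K$, so that both ends have activity $r$. Attach it with the stimulus-independent rates

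$$
\Gamma_{x\to\rm bottom}=\zeta q,\qquad\Gamma_{{\rm bottom}\to x}=e^{-\delta K},\qquad\Gamma_{{\rm top}\to y}=1,\qquad\Gamma_{y\to\rm top}=\zeta q\,e^{-\delta K}\frac{\pi(x)}{\pi(y)}.
$$

Detailed balance holds with weight $\zeta q\pi(x)e^{\delta K}$ at the bottom and $\zeta q\pi(x)e^{-\delta K}$ at the top. The passage thus has vanishing equilibrium weight as $\zeta\to0$.

Ignore for a moment the return to $x$. By the drift bound on $Y$, the top is reached in mean time $O(K)$ from any site and any phase of the stimulus. At each arrival, the chain exits to $y$ before stepping down with a fixed positive probability. The mean exit time is therefore $O(K)$. The return has rate at most $e^{-\delta K}$, so after restoring it, an entry at the bottom ends at $y$ with probability $1-O(Ke^{-\delta K})$.

Choose $K$ so large that these failures, together with entries from the top, change each storage rate by less than $\zeta\xi/2$. Then realize each ladder as a receptor network, with $\omega$ so small that the total error stays below $\zeta\xi$. We do this before scaling the ladder's weights by $\zeta$, so its internal rates do not depend on $\zeta$.

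It remains to take the slow limit. The one-period transition matrix has the form $P_\zeta=P_0+\zeta P_1+O(\zeta^2)$. At $\zeta=0$, the auxiliary states are transient, and each value of $s$ is a closed class with periodic law $\nu_t^H(\cdot|s)$. Hence $P_0^j$ converges to a projection $\Pi$. First-order perturbation of the semisimple eigenvalue $1$ [19, Ch. II] gives

$$
P_\zeta^{\lfloor t/\zeta\rfloor}\to\Pi\,e^{t\,\Pi P_1\Pi}\qquad(t>0).
$$

By Duhamel's formula, the reduced rate from $s$ to $s'$ is the period average of the entry rates under $\nu_t^H(\cdot|s)$, each multiplied by the probability that the entry ends in class $s'$. By construction, this is within $\xi$ of Eq. (9). ∎
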